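\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Charge-Balanced Minimum-Power Spiking Controls by Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the formula of Dasanayake and Li for the charge-balanced current of least power that fires a phase oscillator at a prescribed time. The phase model is assumed to be periodic and twice continuously differentiable, and the current may be bounded or unbounded. One quadratic identity replaces the maximum principle. It shows that the formula gives the unique global minimizer whenever its two constants meet the timing and charge conditions with positive phase velocity. The same identity yields these constants unless every feasible control has an explicit bang-singular form. In particular, the constants exist for every feasible spiking time when the current is unbounded. When the current is bounded and the baseline dynamics has finitely many zeros per cycle, they exist for every time strictly between two feasible ones.
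\end{abstract}

\section{Introduction}
\label{sec:intro}
Electrical stimulation can shift the firing times of neurons, and this underlies therapies such as deep brain stimulation. A useful stimulus should consume little power and respect a limit on its amplitude. It should also deliver no net charge, since accumulated charge harms both tissue and electrodes \cite{Merrill05}.

Phase models \cite{Brown04} turn the design of such a stimulus into a scalar control problem. Moehlis, Shea-Brown, and Rabitz \cite{Moehlis06} treated it by variational methods, including existence and uniqueness, without constraints on charge or amplitude. Charge balance was added in \cite{Nabi09,Danzl10}, and amplitude bounds were studied in \cite{DL10}. Dasanayake and Li \cite{DL11} imposed both constraints on a general phase model and found the optimal control as a saturated feedback depending on two constants (see also \cite{DL15}; our comparisons refer to \cite{DL11}). Their derivation applies the maximum principle, sets aside abnormal extremals and backward motion of the phase, solves for the adjoint variable, and treats the saturated arcs separately. It does not compare the resulting extremal with other controls, and it takes the solvability of the equations for the constants for granted.

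In this article, we prove their result for periodic $C^2$ models by completing a square. The square shows in a few lines that the feedback beats every competitor, including those that stop or reverse the phase. The constants are then found by maximizing a function of two real variables, provided that some feasible control is not bang-singular, the form taken by the abnormal extremals omitted in \cite{DL11}. The proof needs no adjoint equation, no analysis of switching points, and no existence theorem for optimal controls. Beyond calculus, its main tool is Fatou's lemma. The formula belongs to \cite{DL11}, and the two general devices are classical: adding a total derivative to the cost goes back to Carath\'eodory \cite{Cara} (see also Krotov \cite{Krotov}), and finding multipliers by maximizing a dual function is standard in convex analysis \cite{Rockafellar}. Our contribution is to carry them out explicitly for this nonlinear problem.

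Section \ref{sec:control} states and proves the theorem, taking in turn unbounded controls, bounded controls, and the constants. Section \ref{sec:example} applies it to the phase models of \cite{DL11}, and Section \ref{sec:discussion} concludes.

\section{Optimal Controls under Charge Balance}
\label{sec:control}
Consider the phase model $\dot\theta=f(\theta)+g(\theta)I$, where $f$ and $g$ are $2\pi$-periodic and of class $C^2$. Fix $T>0$ and $0<M\le\infty$, and let $U=\{a\in\mathbb{R}:|a|\le M\}$. A \emph{spiking control of duration $S$} is a function $I\in L^2(0,S)$ with values in $U$ that steers the phase from $\theta(0)=0$ to $\theta(S)=2\pi$. Its cost and charge are $E(I)=\int_0^S I^2dt$ and $Q(I)=\int_0^S I\,dt$. The problem is
\begin{equation}
\min E(I)\quad\text{over spiking controls of duration $T$ with } Q(I)=0, \tag{P}
\end{equation}
and the controls that meet these constraints are called \emph{feasible}. We assume throughout that
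\begin{equation}
\text{for each $\theta$ there is $a\in U$ with } f(\theta)+g(\theta)a>0. \tag{A}
\end{equation}
This loses nothing. If (A) fails at $\theta_0\in(0,2\pi]$, then $\dot\theta\le C(1+|I|)|\theta-\theta_0|$, and by Gronwall's inequality the phase never reaches $\theta_0$.

For constants $(\mu,c)\in\mathbb{R}^2$, define the following functions of $\theta$:
\begin{equation}
\label{eq:Istar}
R=f^2-\mu fg-cg^2,\qquad s=\sqrt{\max(R,0)},\qquad I^*=\frac{s-f}{g},
\end{equation}
with $I^*=-\mu/2$ where $g=0$. Near such a point $f>0$ and $I^*=-(\mu f+cg)/(s+f)$, so $I^*$ is jointly continuous in $(\theta,\mu,c)$. The feedback of \cite{DL11} and its phase velocity are
\begin{equation}
\label{eq:u}
u=\begin{cases}-M,& I^*<-M,\\ I^*,& |I^*|\le M,\\ M,& I^*>M,\end{cases}
\qquad\qquad v=f+gu.
\end{equation}
Thus \emph{$v$ is the point of the interval $f+gU$ nearest to $s$}. By (A), $v\ge0$, and $v>0$ wherever $R>0$. The set
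\[
\Omega=\{(\mu,c): v(\theta)>0\text{ for all }\theta\}
\]
is open, and it contains $(0,-1)$, for which $R=f^2+g^2>0$. For $(\mu,c)\in\Omega$, separation of variables shows that the feedback $I=u(\theta)$ generates a spiking control, with duration and charge
\begin{equation}
\label{eq:tauq}
\tau(\mu,c)=\int_0^{2\pi}\frac{d\theta}{v},\qquad q(\mu,c)=\int_0^{2\pi}\frac{u}{v}\,d\theta.
\end{equation}

Finally, call a control \emph{bang-singular} if there is $(\alpha,\beta)\ne(0,0)$ such that, with $\sigma=\alpha f+\beta g$, for almost every $t$
\begin{equation}
\label{eq:bs}
\sigma(\theta(t))=0\quad\text{or}\quad I(t)=-M\sgn\sigma(\theta(t)).
\end{equation}
When $M=\infty$, only the first alternative is available.

\begin{thm}
\label{thm:main}
Let $f$ and $g$ be $2\pi$-periodic $C^2$ functions satisfying (A), and let $0<M\le\infty$.
\begin{enumerate}
\item[(a)] If $(\mu,c)\in\Omega$ satisfies
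\begin{equation}
\label{eq:constants}
\tau(\mu,c)=T,\qquad q(\mu,c)=0,
\end{equation}
then the feedback \eqref{eq:u} generates the unique solution of (P), up to null sets.
\item[(b)] Such a pair $(\mu,c)$ exists if some feasible control is not bang-singular. In that case, therefore, (P) has exactly one solution, it is given by \eqref{eq:Istar}--\eqref{eq:constants}, and its phase velocity is positive.
\end{enumerate}
\end{thm}

\subsection{Optimality for Unconstrained Amplitude}
We begin with a computation that is valid for every $M$. Fix $(\mu,c)\in\Omega$ and put
\[
\lambda(\theta)=-\frac{u^2+\mu u-c}{v}.
\]
With this choice, $a^2+\mu a-c+\lambda(f+ga)$ is a monic quadratic in $a$ that vanishes at $a=u$. Hence
\begin{equation}
\label{eq:square}
a^2+\mu a-c+\lambda(f+ga)=(a-u)^2+k(a-u),
\end{equation}
where $k=2u+\mu+\lambda g$. Multiplying out gives
\begin{equation}
\label{eq:k}
vk=gu^2+2fu+\mu f+cg,\qquad gvk=v^2-R.
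\end{equation}

Let $I$ be any spiking control, of duration $S$. Set $a=I(t)$ and $\theta=\theta(t)$ in \eqref{eq:square} and integrate. Since $\lambda$ is continuous, the chain rule gives $\int_0^S\lambda(\theta)\dot\theta\,dt=\int_0^{2\pi}\lambda\,d\theta$, whether or not the phase is monotone. Writing $D(\mu,c)=cT-\int_0^{2\pi}\lambda\,d\theta$, we obtain
\begin{equation}
\label{eq:main}
E(I)+\mu Q(I)-c(S-T)=D(\mu,c)+\int_0^S\big[(I-u)^2+k(I-u)\big]dt,
\end{equation}
where $u$ and $k$ are evaluated along the trajectory of $I$.

Now let $M=\infty$. Then $v^2=R$, so $k=0$ where $g\ne0$, and $k=2u+\mu=0$ where $g=0$. By \eqref{eq:main}, every feasible control satisfies $E(I)\ge D(\mu,c)$, with equality if and only if $I=u(\theta)$ almost everywhere. This feedback generates exactly one control, because $\dot\theta=v(\theta)>0$ is solved by separation of variables, and \eqref{eq:constants} says that this control is feasible. This proves Theorem \ref{thm:main}(a) for $M=\infty$.

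\subsection{Optimality for Constrained Amplitude}
The same argument proves Theorem \ref{thm:main}(a) for every $M$ once we know that
\begin{equation}
\label{eq:sign}
k(a-u)\ge0\quad\text{for all }a\in U.
\end{equation}
This is the case $b=u$ of the following lemma.

\begin{lem}
\label{lem:sign}
Fix $\theta$, $\mu$, and $c$. Let $b\in U$ have velocity $w=f+gb>0$, and put $k_b=(gb^2+2fb+\mu f+cg)/w$. Then $k_b(a-b)\ge0$ for all $a\in U$ if and only if $b=u$.
\end{lem}

\begin{IEEEproof}
If $g=0$, then $k_b=2b+\mu$, and the condition says that $b$ is the point of $U$ nearest to $-\mu/2$. If $g\ne0$, then
\[
k_b(a-b)=\frac{(w^2-R)(f+ga-w)}{g^2w}.
\]
Since $w^2-R$ has the sign of $w-s$, the condition says that $w$ is the point of $f+gU$ nearest to $s$, that is, $w=v$.
\end{IEEEproof}

\subsection{Existence of the Constants}
We prove Theorem \ref{thm:main}(b) by maximizing the lower bound $D$. Write $y=(\mu,c)$.

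\emph{Step 1: The gradient of $D$ on $\Omega$ is $G=(q,\,T-\tau)$.}
Let $y,y'\in\Omega$, and let $I$ be the control generated by the feedback for $y'$. The last integral in \eqref{eq:main} vanishes for the constants $y'$ and is nonnegative for the constants $y$. Subtracting the two identities, and then exchanging the roles of $y$ and $y'$, gives
\[
G(y)\cdot(y-y')\le D(y)-D(y')\le G(y')\cdot(y-y').
\]
Since $G$ is continuous on $\Omega$, it follows that $\nabla D=G$.

\emph{Step 2: For each $N<\infty$, the set $K_N=\{y\in\Omega:\tau(y)\le N\}$ is closed in $\mathbb{R}^2$.}
By Fatou's lemma, a limit of points of $K_N$ satisfies $\int_0^{2\pi}d\theta/v\le N$. Suppose that its $v$ vanishes at some $\theta_0$. Then $R(\theta_0)\le0$, and $f+ga_0$ vanishes at $\theta_0$ for the constant $a_0=u(\theta_0)$. The nearest-point description gives $v\le\max(s,f+ga_0)$ at every phase. On a side of $\theta_0$ where $R'(\theta_0)(\theta-\theta_0)\le0$, Taylor's formula gives $R\le C(\theta-\theta_0)^2$. Hence $v\le C'|\theta-\theta_0|$ on that side, and the integral of $1/v$ over a period diverges. This contradiction shows that the limit lies in $K_N$.

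\emph{Step 3: $D(y)\to-\infty$ as $|y|\to\infty$ in $\Omega$.}
Otherwise there are $y_n\in\Omega$ with $|y_n|\to\infty$, $y_n/|y_n|\to(\alpha,\beta)$, and $D(y_n)$ bounded below. Put $\sigma=\alpha f+\beta g$, and let $I$ be any feasible control. The last integral in \eqref{eq:main} equals $E(I)-D(y_n)$, so it is bounded. By Fatou's lemma, for almost every $t$ the two nonnegative terms $(I-u_n)^2$ and $k_n(I-u_n)$ are bounded along a subsequence. Fix such a $t$ with $\sigma(\theta(t))\ne0$. Along the subsequence, $u_n$ and $v_n>0$ are bounded, so the first formula in \eqref{eq:k} gives $k_n\sgn\sigma\to+\infty$. Then \eqref{eq:sign} forces $M<\infty$ and $u_n=-M\sgn\sigma$ for large $n$. As $k_n(I-u_n)$ is bounded, $I(t)=-M\sgn\sigma$. Thus every feasible control is bang-singular, contrary to the hypothesis.

\emph{Step 4: The maximum.}
Choose $N>\max(T,\tau(0,-1))$. By Steps 1--3, $D$ attains its maximum over the nonempty set $K_N$ at some $y^*$. Lowering $c$ cannot decrease $s$ or $v$, so it does not lead out of $K_N$. Therefore $T-\tau(y^*)=\partial D/\partial c\ge0$ at $y^*$. Hence $\tau(y^*)<N$, the point $y^*$ is interior to $K_N$, and $\nabla D(y^*)=0$. By Step 1, this is \eqref{eq:constants}. The proof of Theorem \ref{thm:main} is complete.

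\begin{rmk}
\label{rmk:compare}
The assumptions of \cite{DL11} are phrased in terms of extremals, and we check that nothing obtained under them is lost. Along an extremal, $I(t)$ minimizes $\lambda_0a^2+\mu a+\tilde\lambda(t)(f+ga)$ over $a\in U$, with a constant minimum value $c$. Suppose, as in \cite{DL11}, that the phase moves forward, $\dot\theta>0$ almost everywhere.

If $\lambda_0=0$, the coefficient of $a$ is $(\mu f+cg)/\dot\theta$, so the extremal is bang-singular. This is the case omitted in \cite{DL11}.

If $\lambda_0=1$, the control is continuous with mean zero, so it is unsaturated on some interval of phases. It therefore satisfies the hypothesis of Theorem \ref{thm:main}(b), unless $f$ and $g$ are proportional on that interval. Even then the conclusion holds. Indeed, the derivative in $a$ at $b=I(t)$ is $k_b$, so Lemma \ref{lem:sign} gives $I=u(\theta)$, and changing variables from $t$ to $\theta$ gives \eqref{eq:constants}. These two deductions need only continuity of $f$ and $g$. For $C^2$ models, the argument of Step 2 gives $(\mu,c)\in\Omega$, and Theorem \ref{thm:main}(a) applies.
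\end{rmk}

\subsection{Range of Spiking Times}
The constants cannot exist for all models and all times: if $f=g=1$, only $T=2\pi$ is feasible. The following conditions are easy to check.

\begin{cor}
\label{cor:range}
Let $f$ and $g$ be as in Theorem \ref{thm:main}. Then \eqref{eq:constants} has a solution in $\Omega$, and \eqref{eq:u} generates the unique optimal control, in each of the following cases.
\begin{enumerate}
\item[(i)] $M=\infty$ and (P) is feasible. Feasibility holds for every $T>0$ if $g$ has at least one zero, and only finitely many, in a period.
\item[(ii)] $M<\infty$, $f$ has at most finitely many zeros in a period, and $T$ lies strictly between two times for which (P) is feasible.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
(i) If $f$ and $g$ are linearly independent, no feasible control satisfies \eqref{eq:bs}, because the phase passes through all of $[0,2\pi]$. Otherwise, by (A), $(f,g)=h\,(f_0,g_0)$ with constants $f_0,g_0$ and a function $h>0$. Integrating $\dot\theta/h=f_0+g_0I$ along a feasible control gives $\int_0^{2\pi}d\theta/h=f_0T$. Thus $f>0$, and $\mu=c=0$, for which $u=0$, solves \eqref{eq:constants}. The claim about feasibility is proved in the Appendix.

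(ii) Only Step 3 has to be rechecked. Let $I_1$ and $I_2$ be spiking controls of zero charge and durations $S_1<T<S_2$. By \eqref{eq:main}, $D\le E(I_j)-c(S_j-T)$ for $j=1,2$. Hence $c_n$ is bounded along any sequence as in Step 3, and $\sigma=\pm f$. The last integral in \eqref{eq:main} is then bounded for $I_1$, so $I_1$ satisfies \eqref{eq:bs}. At a zero of $f$ we have $g\ne0$ by (A). Since $\dot\theta=0$ almost everywhere on a level set of $\theta$, we have $I_1=0$ at almost all times spent at such a zero. If $f$ does not change sign, this contradicts $Q(I_1)=0$. If $f$ changes sign at a zero, the velocity $f\mp Mg\sgn f$ is negative on an interval to one side of it. The phase cannot cross that interval upward, which is again a contradiction.
\end{IEEEproof}

\section{Example}
\label{sec:example}
We now apply Corollary \ref{cor:range} to the phase models considered in \cite{DL11}.

\subsection{Sinusoidal Model}
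Let $f=\omega>0$ and $g=z_d\sin\theta$ with $z_d>0$. For $M=\infty$, the theorem applies to every $T>0$. For $M<\infty$, it applies to every time strictly inside the feasible range.

The endpoints cannot be included in general. The bang-bang feedback $M\sgn\sin\theta$ has zero charge by symmetry, and it spikes at $T=\int_0^{2\pi}d\theta/(\omega+z_dM|\sin\theta|)$. Every continuous feedback is strictly slower, so \eqref{eq:constants} has no solution for this feasible time. Charge-balanced controls at the extreme times are studied in \cite{DL12}.

The positive part in \eqref{eq:Istar}, which is not written in \cite{DL11}, is also needed. Take $\omega=z_d=1$, $M=0.6$, and $(\mu,c)=(0,2)$. Then $v\ge0.4$, and $q=0$ because $u(\theta+\pi)=-u(\theta)$. Hence $u$ is optimal for $T=\tau(0,2)$, although $R(\pi/2)=-1$.

\subsection{SNIPER and Theta Neuron Models}
The SNIPER model has $f=\omega>0$ and $g=z_d(1-\cos\theta)$. The theta neuron has $f=1+\cos\theta+(1-\cos\theta)I_b$ and $g=1-\cos\theta$, and it satisfies (A) exactly when $M+I_b>0$. In both models $g$ has one zero and $f$ has at most two. The theorem therefore covers every $T>0$ when $M=\infty$, and every time strictly inside the feasible range when $M<\infty$. This includes the excitable case $I_b<0$, in which $f$ changes sign.

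\subsection{Morris-Lecar and Hodgkin-Huxley Models}
Here $f$ is a positive constant and $g$ is the phase response curve of a smooth limit cycle. Corollary \ref{cor:range} covers every feasible time when $M=\infty$, and every time strictly inside the feasible range when $M<\infty$, whatever the shape of this curve.

\section{Discussion}
\label{sec:discussion}
The whole proof rests on the identity \eqref{eq:main}. For fixed constants it gives global optimality and uniqueness, and an amplitude bound only adds one nonnegative term. As the constants vary, it gives the gradient and the decay of $D$, and hence a solution of the timing and charge equations whenever some feasible control is not bang-singular. Forward motion of the optimal phase is then a conclusion rather than an assumption. Second derivatives of $f$ and $g$ are used only in Step 2.

The argument depends on the phase being scalar, since every continuous function $\lambda(\theta)$ then has an antiderivative. Populations of neurons driven by a common input lack this property and would require a different argument.

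\appendices
\section{Feasible Times for Unbounded Control}
Let $M=\infty$, and suppose that $g$ has at least one zero, and only finitely many, on the circle. By (A), $f>0$ at these zeros. Given $T>0$, choose a continuous function $w_0>0$ that equals $1/f$ near the zeros and has $\int_0^{2\pi}w_0\,d\theta=T$. Put $\rho=(1-fw_0)/g$, with $\rho=0$ near the zeros, and let $\varepsilon=\frac12\min w_0$.

Let $\varphi$ be bounded and measurable, with $|g\varphi|\le\varepsilon$ and $\int_0^{2\pi}g\varphi\,d\theta=0$, and put $w=w_0+g\varphi\ge\varepsilon$. The bounded feedback $(\rho-f\varphi)/w$ gives $\dot\theta=1/w$. It therefore spikes at time $T$, with charge $\int_0^{2\pi}(\rho-f\varphi)\,d\theta$. The allowed functions $\varphi$ are closed under multiplication by numbers in $[-1,1]$, so it suffices to make $\int_0^{2\pi}f\varphi\,d\theta$ arbitrarily large.

Choose disjoint closed arcs $A$ and $B$ of the same positive length, such that $A$ contains a zero of $g$, $f>0$ on $A$, and $g\ne0$ on $B$. For $\delta>0$, let $\varphi=\varepsilon/(|g|+\delta)$ on $A$, let $\varphi=-m/g$ on $B$, where $m$ is the mean of $g\varphi$ over $A$, and let $\varphi=0$ elsewhere. This function is allowed, since $|m|\le\varepsilon$. As $\delta\to0$, the integral of $f\varphi$ over $B$ stays bounded. Its integral over $A$ tends to infinity, because $g$ is Lipschitz and has a zero in $A$.

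\begin{thebibliography}{99}
\bibitem{Merrill05} D. R. Merrill, M. Bikson, and J. G. R. Jefferys, ``Electrical stimulation of excitable tissue: design of efficacious and safe protocols,'' \emph{J. Neurosci. Methods}, vol. 141, pp. 171--198, 2005.
\bibitem{Brown04} E. Brown, J. Moehlis, and P. Holmes, ``On the phase reduction and response dynamics of neural oscillator populations,'' \emph{Neural Comput.}, vol. 16, pp. 673--715, 2004.
\bibitem{Moehlis06} J. Moehlis, E. Shea-Brown, and H. Rabitz, ``Optimal inputs for phase models of spiking neurons,'' \emph{J. Comput. Nonlinear Dyn.}, vol. 1, pp. 358--367, 2006.
\bibitem{Nabi09} A. Nabi and J. Moehlis, ``Charge-balanced optimal inputs for phase models of spiking neurons,'' in \emph{Proc. ASME Dynamic Systems and Control Conf.}, 2009, paper DSCC2009-2541.
\bibitem{Danzl10} P. Danzl, A. Nabi, and J. Moehlis, ``Charge-balanced spike timing control for phase models of spiking neurons,'' \emph{Discrete Contin. Dyn. Syst.}, vol. 28, pp. 1413--1435, 2010.
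\bibitem{DL10} I. Dasanayake and J.-S. Li, ``Optimal design of minimum-power stimuli for spiking neurons,'' arXiv:1011.3842, 2010.
\bibitem{DL11} I. Dasanayake and J.-S. Li, ``Charge-balanced minimum-power controls for spiking neuron oscillators,'' arXiv:1109.3798, 2011.
\bibitem{DL15} I. Dasanayake and J.-S. Li, ``Constrained charge-balanced minimum-power controls for spiking neuron oscillators,'' \emph{Syst. Control Lett.}, vol. 75, pp. 124--130, 2015.
\bibitem{Cara} C. Carath\'eodory, \emph{Variationsrechnung und partielle Differentialgleichungen erster Ordnung}. Leipzig: Teubner, 1935.
\bibitem{Krotov} V. F. Krotov, \emph{Global Methods in Optimal Control Theory}. New York: Marcel Dekker, 1996.
\bibitem{Rockafellar} R. T. Rockafellar, \emph{Convex Analysis}. Princeton, NJ: Princeton Univ. Press, 1970.
\bibitem{DL12} I. Dasanayake and J.-S. Li, ``Design of charge-balanced time-optimal stimuli for spiking neuron oscillators,'' arXiv:1211.4549, 2012.
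\end{thebibliography}

\end{document}
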